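# RESONANCE IN THE REFLECTING RANDOM WALK FOR A PARTIAL ORDER

Claude

*Autonomous unpublished manuscript*

Matthews generated random linear extensions of a partial order of $N$ items with a walk that takes very short reflected steps in a spherical polyhedron. We ask what happens when the steps are long. For suitable partial orders the reflected motion contains a nearly undamped harmonic oscillation, whose period can be tuned to the step. As a result, for each fixed step size some partial order needs $N^{1/3-o(1)}$ steps, and for large $N$ a single partial order needs at least $cN^{1/10}$ steps at every step size. If the size is drawn at random from the best $r$ values, with $r$ fixed, the worst relaxation time is $N^{\Theta(1/r)}$. We also determine which fixed distributions of the step size give a relaxation time bounded over all partial orders.

## 1. Introduction

Picture $N$ beads of equal mass on a wire. Certain pairs bounce off each other, and the remaining pairs pass through each other. At regular intervals the wire is shaken and every bead gets a fresh random velocity. How many shakes are needed before the order of the beads is as random as the bouncing pairs allow? If the shakes are very frequent the beads only diffuse, so waiting longer ought to help. But could the bouncing pairs be chosen so that some feature of the arrangement swings out and returns just in time for the next shake? We show that they can.

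The precise setting is that of Matthews (1991). Given a partial order $\prec$ of $N\ge3$ items, let
$$H'=\{x\in\mathbb R^N: x_i\le x_j \text{ whenever } i\prec j\},$$
and let $H$ be the intersection of $H'$ with the unit sphere. The ordering of the coordinates divides $H$ into congruent pieces, one for each linear extension. A *step of size* $\varepsilon\in(0,\sqrt2)$ aims at a uniform point of the spherical cap within Euclidean distance $\varepsilon$ of the current position. The path toward that point is reflected in the walls of $H$. Write $\theta=\theta(\varepsilon)=2\arcsin(\varepsilon/2)$ for the angular radius of the cap. We also allow the sizes to be drawn independently from a distribution $\nu$ on $(0,\sqrt2)$. The resulting walk $X(0),X(1),\dots$ is reversible for the uniform distribution on $H$.

Two measures of convergence will be used. The *mixing time* $t_{\rm mix}$ is the least $K$ such that the linear extension of $X(K)$ is within variation distance $1/4$ of uniform whenever $X(0)$ is uniform on a piece of $H$. The *relaxation time* is
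$$t_{\rm rel}=\sup_f\frac{2\operatorname{Var}f}{E\,(f(X(1))-f(X(0)))^2},$$
where $X(0)$ is uniform on $H$ and $f\in L^2(H)$ is nonconstant.

Matthews took $\varepsilon$ of about $N^{-4}$, and his bound is $\varepsilon^{-2}$ steps up to a logarithm. The small size kept noncommuting reflections from disturbing his coupling, and he expected that much larger steps could be allowed. For a disjoint union of chains there is indeed no obstacle, since the walk is then an image of the free walk on the sphere. If the rate $\varepsilon^{-2}$ persisted for all partial orders, a step size of order one would give a walk that mixes in a polylogarithmic number of steps. Our question is whether any step size does so.

None does. Theorem 1 in Section 5 shows that for large $N$ and each $\varepsilon\ge N^{-1/20}$, some partial order needs $\varepsilon^2N^{1/3}$ steps, up to logarithms. In that range no coupling can give the rate $\varepsilon^{-2}$. Even tuning the size to the partial order does not help.

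**THEOREM 2.** *For all large $N$ there is a partial order of $N$ items with the following property. For every $r\ge1$ and every $\nu$ supported on at most $r$ step sizes,*
$$\min(t_{\rm mix},t_{\rm rel})\ge cN^{1/(10r)}.$$
*If the sizes instead follow a deterministic sequence with at most $r$ distinct values, then $t_{\rm mix}\ge cN^{1/(20r)}$.*

Here and below $c$ and $C$ are positive absolute constants, whose values may change. In the other direction, Section 6 shows that $t_{\rm rel}\le C\varepsilon^{-2}$ for every partial order when $\varepsilon\le1/N$, and that $r$ suitable sizes give $t_{\rm rel}\le CrN^{2/r}$. For a fixed $\nu$, the relaxation time is bounded over all partial orders if and only if
$$g(\nu)=\inf_{\omega\ge1}\int\bigl(1-\cos\omega\theta(\varepsilon)\bigr)\,\nu(d\varepsilon)>0. \tag{1.1}$$
These upper bounds concern $t_{\rm rel}$ only, and the exponents are not claimed to be sharp. For fixed $\varepsilon$ we locate the worst relaxation time only between $N^{1/3-o(1)}$ and $O(N^2)$.

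Linear extensions can be generated quickly by other means. Bubley and Dyer (1999) used $O(N^3\log N)$ operations, and Wang (2026) has reduced this to $O(N^2\log N)$. Resonance is familiar in Hamiltonian Monte Carlo, where a quadratic potential supplies the oscillator and a random trajectory length is the cure. See Mackenzie (1989), Bou-Rabee and Sanz-Serna (2017) and Mitra, Srinivasan, Wang and Wibisono (2026). The billiard walk of Gryazina and Polyak (2014) also uses random lengths. The closest work on reflected walks seems to be that of Kroupa, Csányi and Handley (2025), who study resonances with inexact reflections in balls and cubes. Here the reflections are exact, every wall has the form $x_i=x_j$, and the oscillator must be assembled from such walls. We know of no earlier construction of this kind.

The idea is as follows. Take two stacks $A$ and $B$ of $n$ items each, divided into layers. Add a few random relations from each layer of one stack to the next layer of the other. If $A$ is displaced by $\delta$ relative to $B$, these layers overlap in strips of width $|\delta|$. Related pairs then collide at a rate proportional to $|\delta|$, which is Hooke's law. A period contains roughly $\sqrt n$ such collisions. Since they push coherently, they can reverse a relative momentum of order $\sqrt n$, but they are far too few to randomize it.

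Section 2 relates the walk to a motion of Gaussian particles. Section 3 defines the partial order and studies it at a fixed time, and Section 4 counts collisions. The lower bounds are proved in Section 5. Section 6 treats random step sizes.

## 2. Preliminary results on reflected motion

Let $\Gamma(s)$ be the unit speed billiard path in $H$, started at a uniform point in a uniform tangent direction. Its position and direction form a stationary process. For $f\in L^2(H)$ put
$$d_f(s)=\|f(\Gamma(s))-f(\Gamma(0))\|_2 .$$
By stationarity, $|d_f(s+s')-d_f(s)|\le d_f(s')$. A step of size $\varepsilon$ follows the billiard path for an independent length $\Theta$, whose density is proportional to $\sin^{N-2}s$ on $[0,\theta]$. For the stationary walk, therefore,
$$E\,(f(X(1))-f(X(0)))^2=E\,d_f(\Theta)^2. \tag{2.1}$$

**PROPOSITION 2.1.** *For a step of size $\varepsilon$, $\|\theta-\Theta\|_2\le(N-2)^{-1/2}$. Also, for all $\omega\ge0$,*
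$$E(1-\cos\omega\Theta)\ge c\bigl[1-\cos\omega\theta+\min(1,\omega^2\theta^2/N^2)\bigr].$$

PROOF. Since $\cot(\theta-u)\ge u$, the density of $\theta-\Theta$ is $e^{-(N-2)u^2/2}$ times a nonincreasing function of $u\ge0$. Comparison with a half-normal variable gives the first assertion.

This density is itself nonincreasing. It is at most $N/\theta$, because $\sin s\ge(s/\theta)\sin\theta$ on $[0,\theta]$. Hence the law of $\Theta$ is a mixture of uniform distributions on intervals $[\theta-u,\theta]$, with weight at least $1/2$ on $u\ge\theta/(2N)$. The average of $1-\cos\omega s$ over such an interval is at least
$$1-\left|\frac{\sin(\omega u/2)}{\omega u/2}\right|\ge c\min(1,\omega^2u^2).$$
On the same interval, $1-\cos\omega\theta\le2(1-\cos\omega s)+\min(2,\omega^2u^2)$. Together these give the second assertion. □

Next define the *Gaussian motion*. Let $x(0)$ be standard normal conditioned on $H'$, and let $v(0)=x'(0)$ be an independent standard normal vector. Each item obeys $x_i''=-x_i$, except that two comparable items exchange velocities when they touch. Such an event is a *collision*.

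As in Harris (1965), a collision merely exchanges labels. The unlabeled points $(x_i,v_i)$ form a sample of $N$ independent standard normal points in the plane, and they rotate rigidly. We call the paths of their first coordinates the *free paths*. Almost surely two free paths cross once in each time interval of length $\pi$, and no two crossings are simultaneous. The flow is invertible, and piecewise it is a rotation followed by a relabeling. The motion is therefore stationary.

**PROPOSITION 2.2.** *One can write $x(t)/|x(t)|=\Gamma(a(t))$, where $a$ is increasing and independent of $\Gamma$, $a(k\pi)=k\pi$ for integers $k$, and $\|a(t)-t\|_2\le CN^{-1/2}$.*

PROOF. Split $v(0)$ into a scalar component $v_\parallel$ along $x(0)$ and an orthogonal part $v_\perp$. The radial projection of the motion is the billiard path from $x(0)/|x(0)|$ in the direction of $v_\perp$. The length covered is the continuous argument $a(t)$ of
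$$\bigl(|x(0)|\cos t+v_\parallel\sin t,\ |v_\perp|\sin t\bigr).$$
The three coefficients here are independent of the starting point and direction. The displayed vector is within
$$\Delta=\bigl||x(0)|-\sqrt N\bigr|+|v_\parallel|+\bigl||v_\perp|-\sqrt N\bigr|$$
of $\sqrt N(\cos t,\sin t)$. Since $|a(t)-t|\le\pi$, it follows that $|a(t)-t|\le C\Delta/\sqrt N$. Finally, $\|\Delta\|_2\le C$. □

## 3. A random partial order

In this section and the next, $n$ is large and $1\le\omega\le n^{1/19}$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put
$$\lambda=\omega^2-1,\quad \ell=\log n,\quad \Lambda=\omega^2\ell^3,\quad h=\omega^{-1}n^{-1/6},\quad \rho(y)=n\varphi(y).$$
Write $Y\lesssim Y'$ for $|Y|\le\ell^CY'$. Call an event *very likely* if it fails with probability at most $n^Ce^{-c\ell^2}$. All estimates are uniform in the parameters, so an intersection of polynomially many very likely events is very likely.

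Let $y_j=jh$ and $\rho_j=\rho(y_j)$. Let $J$ be the largest integer with $\rho_J\ge nh^2$. The integers $j$ with $|j|\le J$ are the *levels*. For each level put
$$n_j=\lfloor n\Phi(y_j)\rfloor,\qquad p_j=\frac{\lambda h}{2\rho_j},\qquad w_j=C_1\sqrt{\Lambda/\rho_j},\qquad W_j=[y_j-w_j,y_j+w_j],$$
where $C_1$ is a sufficiently large absolute constant. The restriction on $\omega$ gives
$$y_J\le\sqrt\ell,\quad \rho_J\le2nh^2,\quad p_j\le\tfrac12,\quad \Lambda\le\rho_j,\quad w_j\le h/10, \tag{3.1}$$
$$\sqrt{\Lambda\rho_jw_j}+\Lambda+\rho_jw_j^2\lesssim\omega^{3/2}n^{1/4}\le n^{1/3}. \tag{3.2}$$
For example, $w_j/h\lesssim\omega^3n^{-1/6}\le n^{-1/114}$. The number of levels is $\lesssim1/h$. Also $\rho(y)=\rho_j(1+O(\ell w_j))$ when $|y-y_j|\le4w_j$.

Take $n$ items of color $A$ and $n$ of color $B$. Divide them into *layers* $A_j$ and $B_j$ of size $n_j-n_{j-1}$, for $-J\le j\le J+1$, where $n_{-J-1}=0$ and $n_{J+1}=n$. Put every item of $A_j$ below every item of $A_{j+1}$, and do the same for $B$.

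A *candidate* at level $j$ is a pair
$$(\alpha,\beta)\in(A_j\times B_{j+1})\cup(B_j\times A_{j+1}).$$
It is *inverted* if $x_\alpha>x_\beta$. Given a set $\mathscr E$ of candidates, called *links*, add the relations $\alpha\prec\beta$ for $(\alpha,\beta)\in\mathscr E$. Every relation increases the layer index, so they generate a partial order. Let $H'_{\mathscr E}$ be its cone.

We choose the links and the positions together, by the planting device familiar from random constraint problems [see Achlioptas and Coja-Oghlan (2008)]. Link each candidate at level $j$ independently with probability $p_j$, take independent standard normal vectors $x,v\in\mathbb R^{2n}$, and condition on $x\in H'_{\mathscr E}$. Call the resulting law $P$. It has three useful descriptions.

1. Given $\mathscr E$, the pair $(x,v)$ starts the stationary Gaussian motion in $H'_{\mathscr E}$.
2. Given $(x,v)$, inverted candidates are not linked. The others are linked independently with probabilities $p_j$.
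3. Let $P_0$ be the law of $(x,v)$ for $\mathscr E=\varnothing$, and let $V_j$ count the inverted candidates at level $j$. Under $P$, the pair $(x,v)$ has density $Z^{-1}\prod_j(1-p_j)^{V_j}$ with respect to $P_0$, where $Z$ is a normalizing constant.

Let $Q$ be the law of two independent Poisson processes in the plane, one for each color, with intensity $n\varphi(x)\varphi(v)$. Under $P_0$ the colored point set has law $Q$ conditioned on having $n$ points of each color. The conditioning event has probability at least $c/n$.

Let $\mathscr G$ be the event that $x_i^2+v_i^2\le\ell^2$ for all items and that, for every level $j$, the $n_j$th and $(n_j+1)$st lowest positions of each color lie in $W_j$. On $\mathscr G$ no speed ever exceeds $\ell$.

**PROPOSITION 3.1.** *A property of the colored point set that fails with $Q$-probability at most $n^Ce^{-\Lambda}$ is very likely under $P$. The event $\mathscr G$ is very likely under $P$.*

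PROOF. For $\ell^2\le\Lambda'\le\Lambda$, let $\mathscr R(\Lambda')$ be the event that for each color and each interval $I$, possibly unbounded,
$$\Bigl|\#\{\text{positions in }I\}-\int_I\rho\Bigr|\le C\Bigl(\Lambda'\int_I\rho\Bigr)^{1/2}+C\Lambda'. \tag{3.3}$$
It suffices to check intervals at whose endpoints $n\Phi$ is an integer. By Bernstein's inequality, $\mathscr R(\Lambda')$ fails with $Q$-probability at most $Cn^2e^{-\Lambda'}$.

Suppose it holds and each color has $n$ points. Apply (3.3) to the lighter half-line ending at $y$, using $\min(\Phi,1-\Phi)\le2\varphi$. For $y\in W_j$, the number of positions of either color below $y$ is then $n\Phi(y)+O(\sqrt{\Lambda'\rho_j})$. For $C_1$ large enough, the $n_j$th and $(n_j+1)$st positions thus lie within $C_1\sqrt{\Lambda'/\rho_j}$ of $y_j$. So do both members of every inverted candidate at level $j$. Hence $V_j\le C\Lambda'\rho_j$.

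Taking $\Lambda'=\ell^2$ gives
$$Z\ge\tfrac12\exp\Bigl(-C\ell^2\sum_jp_j\rho_j\Bigr)\ge\exp(-C\omega^2\ell^{5/2})\ge e^{-\Lambda/2}.$$
Thus $P\le Cne^{\Lambda/2}Q$ on events concerning the colored point set, which proves the first assertion. In particular $\mathscr R(\Lambda)$ is very likely, and this places the required positions in $W_j$. The bound on $x_i^2+v_i^2$ is very likely because the unlabeled points are independent and normal. □

The oscillating quantity will be
$$D=\sum_{i\in A}x_i-\sum_{i\in B}x_i .$$
Let $u_j$ and $u_j'$ be the $n_j$th lowest positions of colors $A$ and $B$, and put $\delta_j=u_j-u_j'$. Let $k_j$ be the rank of $u_j$ minus the rank of $u_j'$ among all $2n$ positions. Then $\widetilde D=\frac h2\sum_jk_j$ depends only on the linear extension.

**PROPOSITION 3.2.** *It is very likely that*
$$D-h\sum_j\rho_j\delta_j\lesssim n^{1/3}\qquad\text{and}\qquad D-\widetilde D\lesssim n^{1/3}.$$

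PROOF. Round $y$ to $[y]=-y_J-h/2+h\,\#\{\text{levels }j:y_j<y\}$. By (3.1),
$$\int(y-[y])^2\rho(y)\,dy\le Cnh^2+C\rho_J\le Cnh^2.$$
Apply Bernstein's inequality under $Q$ to the function $(y-[y])1\{|y|\le\ell\}$, and then use Proposition 3.1. Since the two colors have the same intensity, it is very likely that rounding all positions changes $D$ by at most $C(h\sqrt{n\Lambda}+\ell\Lambda)\lesssim n^{1/3}$.

The rounded value of $D$ is $h\sum_jm_j$, where $m_j$ is the number of $B$ positions below $y_j$ minus the number of $A$ positions below $y_j$. Apply (3.3) to the intervals between $y_j$, $u_j$ and $u_j'$, all of which lie in $W_j$. With (3.2) this gives
$$m_j-\rho_j\delta_j\lesssim n^{1/3},\qquad k_j-2\rho_j\delta_j\lesssim n^{1/3}.$$
Multiply by $h$ and sum over the levels. □

## 4. Collision calculations

Run the Gaussian motion under $P$. Since three items never coincide, every collision involves either two items of the same color in consecutive layers or a link. A collision between layers $j$ and $j+1$ is said to be at level $j$.

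A *meeting* at level $j$ occurs when, for a candidate $(\alpha,\beta)$ at that level, $x_\alpha$ reaches $x_\beta$ from below. Its *speed* $\sigma$ is the value of $v_\alpha-v_\beta$ just beforehand. Its *sign* $\chi$ is $+1$ if $\alpha\in A$ and $-1$ if $\alpha\in B$. A meeting of a link changes $D'$ by $-2\chi\sigma$, and no other event causes a jump in $D'$. Between jumps $D''=-D$. Therefore
$$R(t):=D'(t)-D'(0)+\omega^2\int_0^tD=\lambda\int_0^tD-\sum_{\text{meetings of links in }(0,t]}2\chi\sigma. \tag{4.1}$$
The aim of this section is to show that $R$ is small. Put $t_0=h/(10\ell)$.

**PROPOSITION 4.1.** *On $\mathscr G$, every meeting or collision at level $j$ during $(0,t_0]$ takes place within $h/5$ of $y_j$. A candidate that meets during $(0,t_0]$ does so only once, and is not inverted at time $0$.*

PROOF. Items of layer $j$ start below $y_j+h/10$, items of layer $j+1$ start above $y_j-h/10$, and no item moves more than $h/10$. This proves the first assertion. It also shows that no item takes part in events at two different levels during $(0,t_0]$.

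Suppose $(\alpha,\beta)$ meets at a time $t_1\le t_0$. During $(0,t_0]$, every collision of $\alpha$ is then with an item above it, and lowers its velocity. Likewise every collision of $\beta$ raises its velocity. So $z=x_\alpha-x_\beta$ satisfies $z''+z\le0$ in the sense of distributions. Equivalently, $z(t)/\cos t$ is a concave function of $\tan t$. This function vanishes at $t_1$ with positive left derivative. Hence $z<0$ throughout $[0,t_1)$. □

Next we count all meetings, linked or not, over a much shorter time.

**PROPOSITION 4.2.** *Fix a level $j$, a sign $\chi$ and $\tau\in[1/(2\rho_j),1/\rho_j]$. Let $S$ be the total speed of the meetings of this level and sign during $(0,\tau]$. It is very likely that*
$$S-\tau\rho_j^2\max(\chi\delta_j(0),0)\lesssim n^{1/3}.$$

PROOF. By symmetry take $\chi=+1$, and assume $\mathscr G$. All positions in this proof are initial positions. Divide the line into cells of length $\kappa=\ell^2/\rho_j$, which is much less than $w_j$. Since the unlabeled positions are independent and normal, it is very likely that each cell within $3w_j$ of $y_j$ contains at most $4\ell^2$ items. Two items, or two free paths, that touch during $(0,\tau]$ start within $2\ell\tau\le\kappa$ of each other.

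First consider free paths, colored as at time $0$. For a cell $I\subset W_j$, let $Y_I$ be the total relative speed of the crossings during $(0,\tau]$ in which an $A$ path starting in $I$ passes a $B$ path from below. To define $Y_I$ under $Q$, ignore points with $x^2+v^2>\ell^2$ and truncate the total at $\ell^6$. Neither modification has an effect on the events assumed above.

Two paths with initial velocity difference $b>0$ cross in this way when their initial gap is in $(0,b\tan\tau]$. Their relative speed at the crossing is $b(1+O(\tau^2))$. The positive part of the difference of two independent standard normal variables has second moment $1$. Consequently
$$E_QY_I=\tau\rho_j^2\kappa\,(1+O(\ell w_j)).$$
The variable $Y_I$ depends only on the points in $I$ and the next cell, so alternate cells give independent variables under $Q$. There are at most $\rho_jw_j$ cells in $W_j$. Hoeffding's inequality, Proposition 3.1 and (3.2) show that very likely, for every interval $U\subset W_j$ simultaneously,
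$$\sum_{I\subset U}Y_I-\tau\rho_j^2|U|\lesssim n^{1/3}. \tag{4.2}$$

It remains to compare free crossings with meetings. At most $C\ell^2\rho_jw_j$ candidates at level $j$ have members within $\kappa$ of each other. Given $(x,v)$, the expected number of links among them is at most $C\ell^2\lambda hw_j\le1$. By independence it is very likely that there are at most $\ell^2$ such links.

Call an item *exceptional* if it belongs to one of these links, or if it starts within $\kappa$ of $u_j$ or $u_j'$. There are $O(\ell^2)$ exceptional items. Each takes part in $O(\ell^4)$ meetings or free crossings, because each of these is a crossing of two free paths starting within $\kappa$ of it. The exceptional items thus contribute $O(\ell^7)$ to $S$ and to $\sum_IY_I$.

Every other item within $2w_j$ of $y_j$ has no collision during $(0,\tau]$. Indeed, by Proposition 4.1 such a collision would be at level $j$, and its participants would be exceptional. For two such items $\alpha\in A$ and $\beta\in B$, a crossing from below is a meeting at level $j$ exactly when $x_\alpha\le u_j$ and $x_\beta>u_j'$. Since $\alpha$ is not exceptional, this holds exactly when its cell lies in $(u_j',u_j)$. Apply (4.2) to this interval, which is empty if $\delta_j\le0$. □

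**PROPOSITION 4.3.** *Under $P$, $\|R(t)\|_2\lesssim\omega n^{1/3}$ for $0\le t\le2\pi/\omega$.*

PROOF. Suppose first that $t_0/2\le t\le t_0$. Sums written $\sum'$ run over all meetings during $(0,t]$, with $j$ the level of the meeting.

For each $j$ we have $t\rho_j\ge1$, so $(0,t]$ can be cut into equal intervals of a length $\tau\in[1/(2\rho_j),1/\rho_j]$. By stationarity Proposition 4.2 applies to each of them. On $\mathscr G$ the quantity $\rho_j\delta_j$ changes by at most $2\ell$ during one interval. Multiply by $2p_j=\lambda h/\rho_j\le2\lambda h\tau$, and sum over intervals, signs and levels. It is very likely that
$${\sum}'2p_j\chi\sigma-\lambda\int_0^th\sum_j\rho_j\delta_j\lesssim t\omega^2n^{1/3}, \tag{4.3}$$
$${\sum}'p_j\sigma\lesssim t\omega^2\max_j(\rho_jw_j+n^{1/3})\lesssim t\omega^3n^{1/2}. \tag{4.4}$$

Proposition 3.2 very likely holds at all times of a grid of mesh $n^{-2}$. On $\mathscr G$ both $D$ and $h\sum\rho_j\delta_j$ are Lipschitz in time with constant $\lesssim n$, so its first estimate then holds throughout $[0,t]$. We may therefore replace the integrand in (4.3) by $D$. Since $t\le h$, (4.1) shows that very likely
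$$R(t)+M\lesssim\omega n^{1/6},\qquad\text{where }M={\sum}'2\chi\sigma\,(1\{\text{linked}\}-p_j). \tag{4.5}$$

Now condition on $(x(0),v(0))\in\mathscr G$. Run the motion, and reveal whether a candidate is linked only when it meets. The next meeting and its speed are determined by what has been revealed. By Proposition 4.1 its candidate has not been examined before and was not initially inverted. It is therefore linked with conditional probability exactly $p_j$. So $M$ is a sum of martingale differences, and (4.4) gives
$$E[M^2;\mathscr G]\le4E\Bigl[{\sum}'p_j\sigma^2;\mathscr G\Bigr]\lesssim h\omega^3n^{1/2}=\omega^2n^{1/3}.$$

The complements of the very likely events contribute negligibly to these moments. On $\mathscr G$ there are at most $2n^2$ meetings, each with $\sigma\le2\ell$. In all cases $|R(t)|\le C\omega^2\sqrt n\,|(x(0),v(0))|$, and the square of the last norm has a chi-square distribution. Thus (4.5) yields $\|R(t)\|_2\lesssim\omega n^{1/6}$.

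The process $R$ has stationary increments. A time below $t_0/2$ is a difference of two times in $[t_0/2,t_0]$, so the same bound holds there. A time in $[t_0,2\pi/\omega]$ is a sum of $O(\ell n^{1/6})$ such times. The triangle inequality completes the proof. □

## 5. Resonance

The work of the last two sections is summarized in the following proposition.

**PROPOSITION 5.1.** *Let $n$ be large, let $1\le\omega\le n^{1/19}$, and put $\eta=\omega n^{-1/6}(\log n)^C$ for a suitable $C$. There is a partial order $\mathscr P(n,\omega)$ of $2n$ items with the following property. For any partial order of $N$ items that is the disjoint union of $\mathscr P(n,\omega)$ and another, possibly empty, partial order, there is a linear function $f$ on $H$ such that*

(i) *$f$ can be coupled to a standard normal variable with $L^2$ error at most $\eta$;*

(ii) *$\|f-\tilde f\|_2\le\eta$ for some $\tilde f$ depending only on the linear extension;*

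(iii) *for all $s\ge0$,*
$$\Bigl|\,d_f(s)-2|\sin(\omega s/2)|\,\Bigr|\le(1+\omega s)\eta .$$

PROOF. Solving the first equality of (4.1) gives
$$D(t)=D(0)\cos\omega t+\omega^{-1}D'(0)\sin\omega t+\int_0^t\cos(\omega(t-s))R(s)\,ds .$$
By Propositions 4.3 and 3.2, both $\int_0^{2\pi/\omega}|R|$ and $D-\widetilde D$ have $L^2(P)$ norm $\lesssim n^{1/3}$. Fix a set of links for which the conditional expectation of the sum of their squares is at most its mean. This defines $\mathscr P(n,\omega)$. Adding unrelated items does not affect its Gaussian motion.

Put $q(t)=\omega D(t)/\sqrt{2n}$ and $\xi=D'(0)/\sqrt{2n}$. Then $\xi$ is standard normal and independent of $q(0)$, and
$$\|q(t)-q(0)\cos\omega t-\xi\sin\omega t\|_2\lesssim\omega n^{-1/6},\qquad 0\le t\le2\pi/\omega. \tag{5.1}$$
Take $t=\pi/(2\omega)$. By stationarity, (i) holds with $q$ in place of $f$, and $\|q\|_2-1\lesssim\omega n^{-1/6}$. Then (5.1) gives
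$$\|q(t)-q(0)\|_2-2|\sin(\omega t/2)|\lesssim\omega n^{-1/6},\qquad 0\le t\le2\pi/\omega. \tag{5.2}$$

On $H$ let $f=\omega\sqrt{N/(2n)}\,D$, and let $\tilde f=\omega\widetilde D/\sqrt{2n}$. Then $q=f(x/|x|)\,|x|/\sqrt N$, where $|x|$ is independent of $x/|x|$. So $\|q-f(x/|x|)\|_2\le CN^{-1/2}$, and (i) and (ii) follow.

The gradient of $f$ has length $\omega\sqrt N$, and at each time the direction of $\Gamma$ is uniform in a tangent space of dimension $N-1$. Hence $d_f$ is Lipschitz with constant $2\omega$. By Proposition 2.2,
$$\|q(t)-q(0)\|_2=\|d_f(a(t))\|_2+O(N^{-1/2})=d_f(t)+O(\omega N^{-1/2}).$$
With (5.2) this proves (iii) on the first period, and it shows that $d_f(2\pi/\omega)\lesssim\omega n^{-1/6}$. Each further period adds an error of at most $d_f(2\pi/\omega)$. □

**PROPOSITION 5.2.** *Let $f$ be as in Proposition 5.1, with $n$ large. Suppose that each step of the stationary walk satisfies $\|f(X(k+1))-f(X(k))\|_2\le e$. If the sizes are drawn from a distribution $\nu$, then $\min(t_{\rm mix},t_{\rm rel})\ge ce^{-2}$. If they follow a deterministic sequence, then $t_{\rm mix}\ge ce^{-1}$.*

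PROOF. Note that $\eta\to0$ as $n\to\infty$. The bound on $t_{\rm rel}$ follows from (i).

Put $e_K=\|f(X(K))-f(X(0))\|_2$. The triangle inequality gives $e_K\le Ke$. In the first case the transition operator is self-adjoint, and $1-z^K\le K(1-z)$ on $[-1,1]$. So in that case $e_K^2\le Ke^2$.

Let $\mathscr S$ be the set of linear extensions with $\tilde f>0$, and let $\mu$ be its uniform probability. Let $\mu'$ be the probability that exactly one of $X(0)$ and $X(K)$ has its linear extension in $\mathscr S$. By (i) and (ii), $\mu\to1/2$ and $\mu'\to0$ uniformly as $\eta+e_K\to0$. If $K=t_{\rm mix}$, however, conditioning on the initial piece gives $\mu'\ge2\mu(1-\mu)-1/4$. Hence $e_K\ge c$ for that $K$. □

**THEOREM 1.** *For all large $N$ and every $\varepsilon$ with $N^{-1/20}\le\varepsilon<\sqrt2$, there is a partial order of $N$ items whose walk with steps of size $\varepsilon$ satisfies*
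$$\min(t_{\rm mix},t_{\rm rel})\ge\varepsilon^2N^{1/3}(\log N)^{-C}.$$

PROOF. Take $n=\lfloor N/2\rfloor$ and $\omega=2\pi/\theta$. Then $1\le\omega\le2\pi/\varepsilon\le n^{1/19}$. Use $\mathscr P(n,\omega)$, with an isolated item if $N$ is odd. By (iii), $d_f(\Theta)\le\omega(\theta-\Theta)+C\eta$. By (2.1) and Proposition 2.1, Proposition 5.2 applies with $e=C\eta$. □

To defeat every step size at once, we combine oscillators of many frequencies.

**THEOREM 2.** *For all large $N$ there is a partial order of $N$ items with the following property. For every $r\ge1$ and every $\nu$ supported on at most $r$ step sizes,*
$$\min(t_{\rm mix},t_{\rm rel})\ge cN^{1/(10r)}.$$
*If the sizes instead follow a deterministic sequence with at most $r$ distinct values, then $t_{\rm mix}\ge cN^{1/(20r)}$.*

PROOF. Let $m=\lfloor N^{1/20}/2\rfloor$ and $n=\lfloor N/(2m)\rfloor$, so that $m\le n^{1/19}$. Take the disjoint union of $\mathscr P(n,1),\dots,\mathscr P(n,m)$ and $N-2mn$ isolated items.

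Let $\theta_1,\dots,\theta_r$ be the angular radii of the given sizes. By Dirichlet's simultaneous approximation theorem, there is an integer $\omega\in[1,m]$ such that each $\omega\theta_i$ is within $4\pi m^{-1/r}$ of a multiple of $2\pi$. Use the function $f$ of the component $\mathscr P(n,\omega)$. For it,
$$\omega\eta\le m^2n^{-1/6}(\log n)^C\le N^{-7/120}(\log N)^C\le N^{-1/20}.$$
By (iii) and Proposition 2.1, a step of any of the $r$ sizes has
$$\|d_f(\Theta)\|_2\le C\bigl(m^{-1/r}+\omega N^{-1/2}+\omega\eta\bigr)\le CN^{-1/(20r)}.$$
Proposition 5.2 gives both assertions. □

## 6. Random step sizes

We now show that, at the level of relaxation times, resonance is the only obstruction. The next proposition is a form of the known $L^2$ estimates for randomized Hamiltonian dynamics. See Lu and Wang (2022) and, for convex boundaries, Eberle and Lörler (2024). A proof is included because $H$ has corners.

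**PROPOSITION 6.1.** *For every partial order and every $f\in L^2(H)$ of variance $1$, $\sup_{0\le s\le\pi}d_f(s)\ge2/5$.*

PROOF. By approximation we may take $f$ continuous. Extend it continuously to the sphere, and then to be constant on rays. Let $\psi$ be smooth and convex, zero on $(-\infty,0]$ and positive elsewhere. For $b>0$ put
$$U(x)=|x|^2/2+b\sum_{i\prec j}\psi(x_i-x_j),\qquad L=\Delta-\nabla U\cdot\nabla .$$
Consider the stationary motion $x''=-\nabla U(x)$, with position density proportional to $e^{-U}$ and independent standard normal velocity $v$. Norms refer to this law.

Since $\nabla^2U\ge I$, the Bochner and Poincaré inequalities give, for $u\in C_c^\infty$,
$$\|\nabla^2u\|_2^2+\operatorname{Var}u\le\|Lu\|_2^2,$$
where the matrix norm is Hilbert–Schmidt. Moreover the functions $Lu$ are dense among the $L^2$ functions of mean zero. See Bakry, Gentil and Ledoux (2014), Chapters 3 and 4.

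Put $f_b=f-Ef$, $e_b(t)=\|f(x(t))-f(x(0))\|_2$ and $G(t)=E[f_b(x(0))u(x(t))]$. The second time derivative of $u(x(t))$ is $v^{\mathsf T}\nabla^2u\,v-\nabla U\cdot\nabla u$. Given $x(t)$ its mean is $Lu$, and its squared norm is $\|Lu\|_2^2+2\|\nabla^2u\|_2^2\le3\|Lu\|_2^2$. Replacing $f_b(x(0))$ by $f_b(x(t))$ and using Cauchy–Schwarz, we obtain
$$G''(t)\le E[f_bLu]+\sqrt3\,e_b(t)\|Lu\|_2,\qquad G(0)-G(2)\le e_b(2)\|Lu\|_2 .$$
Also $G'(0)=0$. Apply Taylor's formula on $[0,2]$, and let $Lu\to-f_b$. This gives
$$2\|f_b\|_2\le e_b(2)+\sqrt3\int_0^2(2-t)e_b(t)\,dt. \tag{6.1}$$

Let $b\to\infty$. The initial law converges in variation distance to that of the Gaussian motion. For almost every initial condition in the cone, the trajectory converges as well. To see this, note that near each of the finitely many collisions only one term $\psi(x_i-x_j)$ is active. The difference $x_i-x_j$ then performs a one-dimensional conservative motion. It leaves the positive half-line after a time tending to zero, at the speed with which it entered.

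By bounded convergence and Proposition 2.2, $e_b(t)\to\|d_f(a(t))\|_2$, where $a(t)\le\pi$ for $t\le2$. So (6.1) gives $2\le(1+2\sqrt3)\sup_{s\le\pi}d_f(s)$. □

Let $T_N(\nu)$ be the largest relaxation time among partial orders of $N$ items, with sizes drawn from $\nu$. Recall $g(\nu)$ from (1.1), and define the larger quantity
$$g_N(\nu)=\inf_{\omega\ge1}\int\bigl[1-\cos\omega\theta+\min(1,\omega^2\theta^2/N^2)\bigr]\,\nu(d\varepsilon).$$

**THEOREM 3.** *For all $N\ge3$ and all $\nu$, $\;1/T_N(\nu)\ge c\,g_N(\nu)\ge c\,g(\nu)$. For each fixed $\nu$,*
$$\limsup_{N\to\infty}1/T_N(\nu)\le g(\nu).$$

PROOF. Let $f$ have variance $1$. The stationary process $f(\Gamma(s))$ is continuous in mean square, so there is a probability measure $\mu_f$ on $[0,\infty)$ with
$$d_f(s)^2=2\int(1-\cos\omega s)\,\mu_f(d\omega).$$
Proposition 6.1 gives $4/25\le\pi^2/100+4\mu_f[1/10,\infty)$. Thus $\mu_f[1/10,\infty)\ge1/100$.

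By Proposition 2.1, $E(1-\cos\omega\Theta)\ge c\,g_N(\nu)$ for $\omega\ge1$. Since $\Theta\le\pi/2$, the left side for $1/10\le\omega\le1$ is at least a constant times its value at $\omega=1$. Integrating against $\mu_f$ and using (2.1) proves the first assertion.

For the second, fix $\omega\ge1$ and use $\mathscr P(\lfloor N/2\rfloor,\omega)$, with an isolated item if needed. By Propositions 5.1 and 2.1,
$$\operatorname{Var}f\to1,\qquad \tfrac12E\,d_f(\Theta)^2\to\int(1-\cos\omega\theta)\,\nu(d\varepsilon).$$
Take the infimum over $\omega$. □

**COROLLARY 1.**

(a) *With steps of a single size $\varepsilon$, every partial order of $N$ items has $t_{\rm rel}\le C(\varepsilon^{-2}+N^2)$.*

(b) *For a fixed $\nu$, $\sup_NT_N(\nu)<\infty$ if and only if $g(\nu)>0$. This holds whenever $\nu$ has a density, and fails whenever $\nu$ has finite support.*

(c) *For all large $N$ and all $r\ge1$, the infimum over distributions supported on at most $r$ sizes satisfies*
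$$cN^{1/(10r)}\le\inf_\nu T_N(\nu)\le CrN^{2/r}.$$

PROOF. For (a), the integrand in $g_N$ is at least $c\varepsilon^2$ if $\omega\theta\le1$, and at least $N^{-2}$ otherwise.

The equivalence in (b) is Theorem 3. The two examples follow from the Riemann–Lebesgue lemma and Dirichlet's theorem, respectively.

The lower bound in (c) is Theorem 2. For the upper bound let $\nu$ be uniform on the sizes $N^{-i/r}$, $1\le i\le r$, with angular radii $\theta_i$. If $1\le\omega\le N$, some $\omega\theta_i$ lies in $[N^{-1/r},2]$. If $\omega>N$, then $\omega\theta_1/N\ge N^{-1/r}$. Hence $g_N(\nu)\ge cN^{-2/r}/r$, and Theorem 3 applies. □
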